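# Short Resolution Proofs for the Workflow Satisfiability Problem: A Dichotomy for Constraints Built from Definable Binary Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

The workflow satisfiability problem (WSP) asks for an assignment of $n$ users to $k$ steps that meets given authorisations and constraints. Several versions are fixed-parameter tractable (FPT) in $k$, but experiments have suggested that general-purpose solvers need auxiliary "pattern" variables to scale accordingly. We determine when the direct formulation, with one Boolean variable per step–user pair, has resolution refutations of FPT length.

We consider constraints of any arity that are Boolean combinations of a fixed finite set of binary relations between users. The relations are first-order definable from the structure of an organisation and from unary roles. If the organisations form a monadically dependent class, every unsatisfiable instance with $N$ clauses has a resolution refutation of length $c(k)Nn^4$, with no new variables. A single algorithm, given the tables of the relations, finds a refutation in FPT time on every such class. For user-independent constraints, $c(k)=2^{O(k\log k)}$. For every class that is not monadically dependent, some definable relation yields instances that need length $n^{\Omega(k)}$, even in cutting planes. No complexity assumption is used.

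## 1 Introduction

General-purpose solvers are the usual way of handling hard combinatorial problems in artificial intelligence. When a problem is fixed-parameter tractable (FPT), one would like such a solver to inherit this property without being told the reason for it.

The *workflow satisfiability problem* (WSP) is a natural test case. It asks for an assignment of authorised users to $k$ steps, subject to constraints, where $k$ is much smaller than the number $n$ of users. The problem is W[1]-hard (Wang & Li, 2010). It is FPT for *user-independent* (UI) constraints, which depend only on which steps share a user (Cohen et al., 2014). Separate algorithms handle nested departments (Crampton et al., 2016) and certain seniority orders (Crampton et al., 2013).

Karapetyan, Parkes, Gutin and Gagarin (2019) asked how general-purpose solvers can match such algorithms. They found that the user-driven formulation, in which $x_{s,u}$ says that user $u$ performs step $s$, scales badly. They argued that search on it would not be FPT, because a failure with one choice of users does not rule out the same pattern with other users. Their remedy was to add variables describing the pattern, and Karapetyan and Gutin (2021) developed such formulations further. This leaves open whether the reasoning available to a clause-learning solver, namely resolution, needs this help, and how far it reaches beyond UI constraints.

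We answer both questions for constraints built from first-order definable binary relations. Let $N$ be the number of clauses in the direct formulation. Our contributions are as follows.

1. With UI constraints, unsatisfiable instances have resolution refutations of length $2^{O(k\log k)}Nn^4$ (Theorem 3.4). Tree-like resolution can need length $n^{\Omega(k)}$ (Proposition 5.1).
2. Our main result is that, on **every monadically dependent class** of organisations, there are resolution refutations of length $O(Nn^{3+\varepsilon})$ (Theorem 4.4). The hidden constant depends on the class, the relations, $k$ and $\varepsilon$. Authorisations and arities are arbitrary.
3. One algorithm, which is given the tables of the relations but knows nothing about the class, finds a valid plan or a resolution refutation in FPT time on all these classes (Proposition 4.5).
4. On every other class, some definable relation forces length $n^{\Omega(k)}$, in resolution and in cutting planes (Theorem 5.4).

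Monadically dependent classes include linear orders, trees with their ancestor relation, planar graphs, all nowhere dense classes and all classes of bounded twin-width. Theorem 4.4 applies, in particular, to the standard $k$-clique formulas of graphs from any such class.

The refutations keep the two levels identified by Karapetyan et al. (2019): patterns above, authorisations below. A clause over the $x_{s,u}$ cannot record that two steps have the same user without naming that user. We therefore record only cheap evidence that two values *differ*, and presume equality otherwise. Every failed presumption produces better evidence, so the process terminates.

**Earlier work.** The closest upper bounds we know are the tree-search bound of Karapetyan et al. (2019), which needs pattern variables, and two FPT bounds for clique formulas. These concern $(k-1)$-colourable graphs (Beyersdorff et al., 2013) and graphs with a homomorphism to a fixed $k$-clique-free graph (Atserias et al., 2021). Atserias and Ochremiak (2019) classify the opposite regime of a fixed domain and many variables.

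First-order model checking and decompositions for monadically dependent graph classes are treated in recent papers of Dreier et al. (2026b, 2026c). We do not use those two papers, and we do not claim FPT decidability as new. Our contribution is that resolution on the unmodified formulation suffices. We do use the neighbourhood bound of Dreier et al. (2026a), and their idea of passing to a definable sparse graph.

Our clauses are generalised nogoods in the sense of Katsirelos and Bacchus (2005). Correcting presumptions by local search is an idea from bounded arithmetic (Buss & Krajíček, 1994). Grouping elements with nearly equal neighbourhoods goes back to Welzl (1988).

Lower bounds $n^{\Omega(k)}$ for clique formulas were proved for regular resolution by Atserias et al. (2021), and a preprint of Atserias (2026) states a worst-case bound for general resolution. To complete the dichotomy we give our own proof, which also covers cutting planes.

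### 1.1 Structure of the paper

Section 2 fixes the model and states the results we quote. Section 3 introduces boxes and guesses, and settles UI constraints. Section 4 proves the main theorem, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background

This section describes the workflows we study, their formulation, and the structural facts we need.

### 2.1 The WSP

A *workflow* $W$ has a set $S$ of $k\ge2$ steps, a non-empty set $L_s$ of authorised users for each step $s$, and a set of constraints. A constraint $c$ has a scope $T_c\subseteq S$ and specifies the permitted assignments of users to $T_c$. We write $V=\bigcup_sL_s$ and $n=|V|\ge2$. Here a *plan* is always a map $\pi$ on $S$ with $\pi(s)\in L_s$. It is *valid* if it satisfies every constraint.

An *organisation* is a finite relational structure whose elements are users. Let $\mathcal C$ be a class of organisations over a fixed signature. A *formula* is a first-order formula $\varphi(u,v)$ with two free variables, in this signature extended by unary symbols called *roles*. Roles may be interpreted by arbitrary sets of users.

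Fix a finite set $\Phi$ of formulas. The *pattern* of a plan $\pi$ on $T\subseteq S$ is the set of triples $(\varphi,s,t)$, with $\varphi\in\Phi$ and distinct $s,t\in T$, for which $\varphi(\pi(s),\pi(t))$ holds.

**Definition 2.1.** A *$(\mathcal C,\Phi)$-workflow* is a workflow over an organisation from $\mathcal C$, with some choice of roles, in which the satisfaction of each constraint depends only on the pattern on its scope.

Taking $\Phi=\{u=v\}$ gives the UI constraints. Other formulas express, for example, "is senior to", "works in the same department as" or "shares an auditor with".

### 2.2 The Direct Formulation and Proof Systems

The *direct formulation* $F(W)$ is the clausal counterpart of the user-driven formulation. It has variables $x_{s,u}$ for $u\in L_s$, and the clauses

$$\bigvee_{u\in L_s}x_{s,u}\qquad(s\in S),\tag{1}$$

$$\neg x_{s,u}\vee\neg x_{s,v}\qquad(s\in S,\ u\ne v\in L_s),\tag{2}$$

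$$\bigvee_{s\in T_c}\neg x_{s,\theta(s)}\qquad(\theta\text{ an authorised assignment of }T_c\text{ violating }c).\tag{3}$$

Let $N$ be the number of clauses. Note that $n\le N$.

*Resolution* derives $D\vee D'$ from $D\vee x$ and $D'\vee\neg x$. We also allow weakening, which can be eliminated at no cost. A *refutation* derives the empty clause, and its *length* is its number of clauses. Clause learning with restarts and suitably chosen decisions simulates resolution with polynomial overhead (Pipatsrisawat & Darwiche, 2011).

A *semantic cutting planes* refutation is a sequence of linear inequalities ending in $0\ge1$. Each one either expresses an input clause or follows, over 0/1 points, from at most two earlier ones. This system contains resolution and ordinary cutting planes with arbitrary coefficients.

### 2.3 Connection with Structural Graph Theory

A class $\mathcal C$ *transduces* a graph class $\mathcal D$ if there is one formula that defines a copy of each graph in $\mathcal D$, on some set of users of some organisation in $\mathcal C$, for some choice of roles. The class $\mathcal C$ is *monadically dependent* if it does not transduce the class of all graphs (Baldwin & Shelah, 1985). Transductions compose, so any class transduced by a monadically dependent class is itself monadically dependent.

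**Theorem 2.2** (Dreier et al., 2026a, Theorem 2). *Let $\mathcal D$ be a monadically dependent graph class and $\delta>0$. In a graph from $\mathcal D$, the neighbourhoods of the vertices have $O(|A|^{1+\delta})$ distinct intersections with any non-empty vertex set $A$.*

Consequently, if $\mathcal C$ is monadically dependent and $\varphi$ is a formula, there are $O(|A|^{1+\delta})$ sets of the form $\{a\in A:\varphi(a,v)\}$. Indeed, apply the theorem to the bipartite graphs that $\varphi$ defines between $A$ and its complement, and add $|A|$ for the users $v\in A$.

A graph has *tree-depth* at most $p$ if there is a rooted forest on its vertices, with at most $p$ levels, such that every edge joins a vertex to one of its ancestors.

**Theorem 2.3** (Adler & Adler, 2014; Nešetřil & Ossona de Mendez, 2011). *A monadically dependent graph class closed under subgraphs is nowhere dense. Hence, for all $p$ and $\delta>0$, its $n$-vertex graphs can be coloured with $O(n^\delta)$ colours so that any $p$ or fewer colour classes induce a subgraph of tree-depth at most $p$.*

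Such a colouring is produced in polynomial time by an algorithm independent of the class: apply the greedy colouring of Zhu (2009) to the approximate admissibility ordering of Dvořák (2013).

## 3 Boxes and Guesses

In this section we reduce the construction of refutations to reasoning about products of user sets.

### 3.1 Excluding Boxes

A *box* is a product $B=\prod_sB_s$ with *sides* $B_s\subseteq L_s$. Its clause

$$\mathrm{cl}(B)=\bigvee_{s\in S}\ \bigvee_{u\in L_s\setminus B_s}x_{s,u}$$

says that the plan lies outside $B$. A box is *excluded* once it is contained, side by side, in a box whose clause has been derived. Boxes with an empty side are excluded from the start, by (1). Excluding the *full box* $\prod_sL_s$ means deriving the empty clause. We write $B[s\to u]$ for $B$ with its $s$-side replaced by $\{u\}$.

**Lemma 3.1.** *Each of the following two moves excludes a box $B$ with $O(k+n^2)$ inferences.*

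*(a) Querying a step $s$. This is allowed if $B[s\to u]$ is excluded for every $u\in B_s$.*

*(b) Applying a constraint $c$. This is allowed if the sides of $B$ on $T_c$ are singletons that together violate $c$.*

*Proof.* (a) Let $D$ be the part of $\mathrm{cl}(B)$ that does not mention $s$. For $u\in B_s$, weakening gives $D\vee\bigvee_{v\ne u}x_{s,v}$. Resolving with the clauses (2) gives $D\vee\neg x_{s,u}$. Resolving (1) with all these clauses gives $\mathrm{cl}(B)$.

(b) Resolve the corresponding clause (3) with the clauses (1) of the steps in $T_c$. ∎

If each side of $B$ is partitioned into non-empty parts, the products of the parts form a *grid*. If all $j$ cells of a grid are excluded, then at most $kj$ queries exclude $B$, by merging the parts of one step at a time.

### 3.2 Guessing a Pattern

**Definition 3.2.** A *guess* is a box $B$ together with a set of equations $f(\pi(s))=g(\pi(t))$, where $s\ne t$ and the functions $f,g$ are defined on $B_s,B_t$ respectively.

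- A *solution* is a plan in $B$ satisfying all the equations.
- A *conflict* is a box $B[s\to u][t\to v]$ such that $u\in B_s$ and $v\in B_t$ violate an equation between $s$ and $t$.
- The guess has *cost* at most $\kappa$ if, once its conflicts are excluded, any sub-box of $B$ containing no solution can be excluded in $\kappa$ moves.

**Lemma 3.3.** *Suppose that a guess has cost at most $\kappa$ and that its conflicts are excluded. Suppose also that it has no solutions, or that all its solutions violate one constraint $c$. Then its box $B$ can be excluded in $(k+1)N(\kappa+1)$ moves.*

*Proof.* If there are no solutions, this is immediate. Otherwise let $T_c=\{s_1,\dots,s_r\}$. For $0\le j\le r$, call $(u_1,\dots,u_j)$ a *prefix* if some solution assigns these users to $s_1,\dots,s_j$. Each prefix of length $r$ corresponds to a clause (3), so there are at most $(k+1)N$ prefixes.

We exclude $B[s_1\to u_1]\cdots[s_j\to u_j]$ for each prefix, longest first. If $j=r$, apply $c$. If $j<r$, restrict the side of $s_{j+1}$ to the users that do not extend the prefix. This sub-box has no solution, so $\kappa$ moves exclude it. Then query $s_{j+1}$. The empty prefix gives $B$. ∎

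If $W$ is unsatisfiable, the hypothesis on solutions holds whenever all solutions have the same pattern on $S$.

### 3.3 User-Independent Constraints

**Theorem 3.4.** *If $W$ is unsatisfiable and has only UI constraints, then $F(W)$ has a resolution refutation of length $2^{O(k\log k)}Nn^4$.*

*Proof.* Give the users distinct names of $b=\lceil\log_2n\rceil$ bits. A *trie* is an ordered full binary tree whose internal nodes carry bit positions and whose leaves carry the blocks of a partition of $S$. There are at most $k(4kb)^k$ tries.

Each trie defines a guess. The side of $s$ consists of the users in $L_s$ whose names lead to the leaf of $s$, going left on bit 0 and right on bit 1. The equations are $\pi(s)=\pi(t)$ for steps in the same block. Steps in different blocks have disjoint sides, so all solutions have the same pattern.

The cost is at most $n+1$. Indeed, a sub-box without solutions has a block whose sides have no common user. Fix $s$ in this block. For each user $u$ in the side of $s$, fix $s$ to $u$ and query a step of the block whose side misses $u$. Every answer gives a sub-box of a conflict. Then query $s$.

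Process the tries in decreasing order of the number of leaves. Take steps $s,t$ in one block and a position $i$. Consider the sub-box in which bit $i$ is 0 for $s$ and 1 for $t$. Splitting the other sides of the block by bit $i$ gives a grid of at most $2^k$ cells. Each cell is the box of a trie with one more leaf, and so is already excluded. Every conflict lies in such a sub-box, so $k^32^kb$ moves exclude all conflicts. Lemma 3.3 now excludes the box of the trie.

The one-leaf trie has the full box. The total length is $2^{O(k\log k)}b^kNn^3$. Finally, $b^k\le k^{2k}$ if $b\le k^2$, and $b^k\le b^{\sqrt b}=O(n)$ otherwise. ∎

No matching or pigeonhole argument is needed, because different blocks never compete for a user.

## 4 The New Refutations

We now treat an arbitrary monadically dependent class $\mathcal C$. Section 4.1 replaces the bit positions used above, and Section 4.2 bounds the cost of the resulting guesses. In this section, hidden constants may depend on $\mathcal C$, on the formulas, and on the parameters $k,m,\delta,\varepsilon$.

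### 4.1 The Upper Level: Rule Lists

A *rule* is a tuple $(X,Y,f,g)$ with $X,Y\subseteq V$, $f:X\to V$ and $g:Y\to V$. It *covers* the pairs in $X\times Y$.

**Definition 4.1.** A *rule list* for $\varphi$ is a sequence of rules such that:

- **(R1)** for each rule, $\varphi(u,v)$ has the same truth value on all covered pairs with $f(u)=g(v)$;
- **(R2)** for each rule, every covered pair with $f(u)\ne g(v)$ is covered by an earlier rule;
- **(R3)** the last rule covers $V\times V$.

For example, consider a linear order and name the users by their ranks in binary. For each position, most significant first, take two rules covering the two ways in which the names can differ there. Their functions test whether all earlier bits agree. A final rule tests equality.

Call a partial function $f$ on users *$\psi$-definable* if, for some choice of roles, $\psi(u,v)$ holds exactly when $f(u)=v$.

**Lemma 4.2.** *For every formula $\varphi$ and $\delta>0$ there is a formula $\psi$ with the following property. For every organisation in $\mathcal C$, every choice of roles and every set $V$ of $n\ge2$ users, $\varphi$ has a rule list of length $O(n^\delta)$ whose functions are all $\psi$-definable.*

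*Proof.* Put $h=\lceil11/\delta\rceil$ and $\tau=n^{1/h}$. Given a non-empty $Z\subseteq V$, we find $Z'\subseteq Z$ with $|Z'|\ge|Z|/2$, and $O(\tau^{10})$ rules that satisfy (R1) and (R2) and together cover $Z'\times V$.

This suffices. Start with $Z=V$, repeat with $Z\setminus Z'$, and concatenate the $O(\log n)$ resulting sequences. Then append a rule with $X=Y=V$ whose two functions are different constants. The result is a rule list of length $O(\tau^{11})=O(n^\delta)$.

*A tree of user classes.* For $v,v'\in V$, let $\Delta(v,v')$ be the set of $u\in Z$ for which $\varphi(u,v)$ and $\varphi(u,v')$ differ. Choose sets

$$\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_h=Z,\qquad|A_i|=O(\tau^i\log n),$$

such that $A_i$ meets every $\Delta(v,v')$ of size greater than $|Z|/\tau^i$. For $0<i<h$ this can be done greedily. There are at most $n^2$ sets to meet, and some user always meets a fraction $\tau^{-i}$ of those remaining.

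Say that $v$ and $v'$ are equivalent at level $i$ if $\Delta(v,v')\cap A_i=\emptyset$. The classes of levels $0,\dots,h$ are the nodes of a tree with root $V$, where equal sets at different levels count as different nodes. By Theorem 2.2 with exponent $1+1/(2h)$, level $i$ has $O(\tau^{i+1/2}\log n)=O(\tau^{i+1})$ nodes. Choose a representative $r(P)\in P$ for each node $P$. Let $P_i(v)$ be the level-$i$ node containing $v$.

*Most users see a small subtree.* A node $P$ with parent $P'$ is *exceptional* for $u$ if $u\in\Delta(r(P),r(P'))$. Both representatives lie in $P'$, so a level-$i$ node is exceptional for at most $|Z|/\tau^{i-1}$ users.

Let $R(u)$ consist of the root, the nodes exceptional for $u$, and their ancestors. Then $\sum_{u\in Z}|R(u)|=O(\tau^2|Z|)$. Let $Z'$ consist of the $\lceil|Z|/2\rceil$ users with the smallest sets $R(u)$. Then

$$d:=\max_{u\in Z'}|R(u)|=O(\tau^2).$$

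Let $\ell(u,v)$ be the largest $i$ with $P_i(v)\in R(u)$. Since $A_h=Z$, we have $\varphi(u,v)\Leftrightarrow\varphi(u,r(P_h(v)))$. No node $P_i(v)$ with $i>\ell(u,v)$ is exceptional for $u$, so

$$\varphi(u,v)\iff\varphi\big(u,r(P_{\ell(u,v)}(v))\big).\tag{4}$$

*Isolating nodes.* Number the nodes by distinct positive integers up to $(h+1)n$. Let $\Sigma$ be the family of residue classes of nodes modulo each of the first $\lfloor d\log_2((h+1)n)\rfloor+1$ primes. Then $|\Sigma|=O(\tau^4\log^3n)=O(\tau^5)$.

For each node $P$ and each $u\in Z'$, some $\sigma\in\Sigma$ satisfies

$$P\in\sigma\quad\text{and}\quad\sigma\cap R(u)\subseteq\{P\}.\tag{5}$$

Indeed, one of our primes divides none of the at most $d$ non-zero differences between $P$ and the members of $R(u)$.

*The rules.* We create a rule for each level $i$, each $\sigma,\sigma'\in\Sigma$ and each truth value $\beta$. Conditions on level $i+1$ are omitted when $i=h$.

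- $X$ is the set of $u\in Z'$ such that $R(u)\cap\sigma$ has exactly one level-$i$ node $P$, the set $R(u)\cap\sigma'$ has no level-$(i+1)$ node, and $\varphi(u,r(P))$ has value $\beta$. Put $f(u)=r(P)$.
- $Y$ is the set of $v\in V$ with $P_i(v)\in\sigma$ and $P_{i+1}(v)\in\sigma'$. Put $g(v)=r(P_i(v))$.

Order the rules by increasing level. Every $(u,v)\in Z'\times V$ is covered by a rule of level $i=\ell(u,v)$: obtain $\sigma$ and $\sigma'$ by applying (5) to $P_i(v)$ and $P_{i+1}(v)$.

Now suppose that a rule of level $i$ covers $(u,v)$. Then $i=h$ or $P_{i+1}(v)\notin R(u)$, so $\ell(u,v)\le i$. If $f(u)=g(v)$, then $P=P_i(v)$. Hence $\ell(u,v)=i$, and (4) shows that $\varphi(u,v)$ has value $\beta$. This proves (R1).

If $f(u)\ne g(v)$, then $P_i(v)$ is a level-$i$ node of $\sigma$ other than $P$, so it is not in $R(u)$. Hence $\ell(u,v)<i$, and an earlier rule covers the pair. This proves (R2).

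*Definability.* For a given rule, add the following sets as roles: $V$, $X$, $Y$, each $A_j$, the representatives of each level, and the representatives of the level-$i$ nodes in $\sigma$.

The user $r_j(v):=r(P_j(v))$ is the unique level-$j$ representative $z$ such that $\varphi(a,z)\Leftrightarrow\varphi(a,v)$ for all $a\in A_j$. So $r_j$ is definable, and hence so is $g$.

The level-$i$ node with representative $z$ belongs to $R(u)$ exactly when $i=0$ or

$$\exists v\in V\ \Big(r_i(v)=z\ \wedge\ \bigvee_{j=i}^{h}\big(\varphi(u,r_j(v))\not\Leftrightarrow\varphi(u,r_{j-1}(v))\big)\Big).$$

So $f$ is definable too. These formulas depend only on $\varphi$, $h$ and $i$. Constant functions are definable using a singleton role. Guard each of these finitely many formulas by its own role, marking its domain, and let $\psi$ be their disjunction. ∎

### 4.2 The Lower Level: Authorisations

Definability forces the equations of a guess to form a sparse graph, even when the organisation is dense.

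**Lemma 4.3.** *Fix $\psi$, $k$, $m$ and $\delta>0$. Over organisations in $\mathcal C$, every guess with $m$ equations whose functions are $\psi$-definable partial maps from $V$ to $V$ has cost $O(n^{1+\delta})$.*

*Proof.* Let $B$ be the box of the guess, and assume that its conflicts are excluded.

*Violated equations.* Take an equation $f(\pi(s))=g(\pi(t))$ and $u\in B_s$. One query of $t$ excludes the part of $B[s\to u]$ in which $g(\pi(t))\ne f(u)$. Do this for all equations and all $u$, using $O(n)$ moves. Afterwards, any sub-box whose plans all violate one equation can be excluded by a single query.

*A sparse graph.* Let $\Gamma$ be the graph on $V$ that joins $u$ to $f(u)\ne u$, for each of the $2m$ functions $f$ of the guess. Every subgraph of $\Gamma$ arises by shrinking the domains of the functions and deleting vertices, and roles can specify both operations. Thus $\mathcal C$ transduces the class of all subgraphs of all such $\Gamma$. Put $p=k+m$. By Theorem 2.3, we can colour $\Gamma$ with $O(n^{\delta/p})$ colours so that any $p$ colours induce tree-depth at most $p$.

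Let $H$ be the graph whose $p$ vertices are the steps and the equations, with each equation adjacent to its two steps. Consider labellings $\lambda$ of vertices of $H$ by users. For an equation $e$ of the form $f(\pi(s))=g(\pi(t))$, say that $\lambda$ *respects* the edge $se$ if $\lambda(e)=f(\lambda(s))$, and the edge $te$ if $\lambda(e)=g(\lambda(t))$. The ends of a respected edge have labels that are equal or adjacent in $\Gamma$.

Extend every plan in $B$ to $H$ by $\pi(e)=f(\pi(s))$. A plan that fails to respect an edge at $e$ violates $e$. Each label $\pi(a)$ is determined by a single step, so conditions on individual labels define boxes.

*Fixing colours.* Let $B'\subseteq B$ be a box containing no solution. Prescribing the colour of $\pi(a)$ for every vertex $a$ of $H$ splits $B'$ into a grid of $O(n^\delta)$ cells. It suffices to exclude each cell $B''$ in $O(n)$ moves.

Let $D_a$ be the set of users with the colour prescribed for $a$, intersected with $B'_a$ if $a$ is a step. Take a forest witnessing tree-depth at most $p$ for the prescribed colours. Add an artificial root $o$ above it.

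A *state* is a triple $(T,v,\rho)$. Here $T$ is a non-empty connected vertex set of $H$, and $v$ is a node of the tree. The map $\rho$ labels each neighbour $a\notin T$ of $T$ by a member of $D_a$ on the path from $o$ to $v$, including $v$. There are $O(1)$ states for each $v$.

The *box of the state* consists of the plans in $B''$ that agree with $\rho$ and map $T$ strictly below $v$. The state is *dead* if $\rho$ has no extension to $T$, with labels $\lambda(a)\in D_a$ strictly below $v$, that respects all edges meeting $T$.

Since $B'$ has no solution, some component $T$ of $H$ gives a dead state $(T,o,\emptyset)$. Its box is $B''$. We exclude the boxes of all dead states, working upwards in the tree.

*Excluding a dead state.* Let $(T,v,\rho)$ be dead, and let $w$ be a child of $v$. Split the box of the state into $O(1)$ cells according to whether each $\pi(a)$, $a\in T$, is *at* $w$, *strictly below* $w$, or *elsewhere*. Consider a non-empty cell in which not all of $T$ is elsewhere.

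- Suppose that some vertex is elsewhere. As $T$ is connected, some edge has one label in the subtree of $w$ and the other in the subtree of a different child of $v$. Such labels are neither equal nor adjacent in $\Gamma$. All plans of the cell therefore violate the equation of this edge, and one query excludes the cell.
- Otherwise, extend $\rho$ to $\rho'$ by giving label $w$ to the vertices at $w$. If $\rho'$ fails to respect an edge with both ends labelled, one query again excludes the cell.
- In the remaining case, each component $T'$ of the vertices strictly below $w$ gives a state $(T',w,\rho'')$, where $\rho''$ is the appropriate restriction of $\rho'$. If none of these states were dead, their extensions together with $\rho'$ would show that $(T,v,\rho)$ is not dead. So one of them is dead. Its box is already excluded and contains the cell.

Fix $a_0\in T$. For each child $w$, merge these cells to exclude the sub-box in which $\pi(a_0)$ lies in the subtree of $w$. Then query the step that determines $\pi(a_0)$. This excludes the box of the state, with $O(1)$ moves per child and one further move. Summing over all states gives $O(n)$ moves. ∎

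### 4.3 Worst-Case Analysis

**Theorem 4.4.** *Let $\mathcal C$ be monadically dependent, let $\Phi$ be a finite set of formulas, and let $\varepsilon>0$. There is a function $c$ such that, for every unsatisfiable $(\mathcal C,\Phi)$-workflow $W$, the formula $F(W)$ has a resolution refutation of length at most $c(k)\,N\,n^{3+\varepsilon}$.*

*Proof.* We may assume that $\Phi\ne\emptyset$. Put $m=|\Phi|k(k-1)$ and $\delta=\varepsilon/(m+1)$. For each $\varphi\in\Phi$, take a rule list from Lemma 4.2. As in that proof, a single formula $\psi$ serves for all the lists.

Form a guess by choosing, for each of the $m$ triples $(\varphi,s,t)$, a rule $(X,Y,f,g)$ from the list of $\varphi$. The rule contributes the conditions $\pi(s)\in X$ and $\pi(t)\in Y$ to the box, and it contributes the equation $f(\pi(s))=g(\pi(t))$. There are $O(n^{\delta m})$ guesses. By (R1), all solutions of a guess have the same pattern. By Lemma 4.3, each guess has cost $O(n^{1+\delta})$.

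Process the guesses in increasing order of the sum of the positions of their rules. Consider a conflict $B[s\to u][t\to v]$ arising from the triple $(\varphi,s,t)$. By (R2), an earlier rule for $\varphi$ covers $(u,v)$. Substituting this rule gives an earlier guess whose box contains the conflict. So all conflicts are already excluded, and Lemma 3.3 excludes $B$ in $O(Nn^{1+\delta})$ moves.

By (R3), the last guess has the full box. The total length is $O(n^{\delta m}\cdot Nn^{1+\delta}\cdot n^2)=O(Nn^{3+\varepsilon})$. ∎

### 4.4 Finding the Refutation

**Proposition 4.5.** *There is an algorithm that, given $F(W)$ and the tables of the formulas of $\Phi$ on $V$, returns a valid plan or a resolution refutation. For every monadically dependent $\mathcal C$ and every $\Phi$, it runs on $(\mathcal C,\Phi)$-workflows in time $c'(k)N^{O(1)}$. The exponent is absolute, and $c'$ depends on $\mathcal C$ and $\Phi$.*

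*Proof.* Follow the proof of Theorem 4.4 with $\varepsilon=1$. The construction in Lemma 4.2 uses only $h$ and the table of $\varphi$. The class enters only the analysis. The colourings are computed as described after Theorem 2.3.

Dead states are recognised bottom-up. A state is not dead exactly when, for some child $w$, the set $T$ can be divided into vertices at $w$ and vertices strictly below $w$ so that:

- $w\in D_a$ for each vertex $a$ at $w$;
- $\rho'$ respects every fully labelled edge meeting $T$; and
- none of the resulting component states is dead.

This lets us find a solution of a guess in any sub-box, or learn that there is none.

For each guess, look for a solution. If the solution found is a valid plan, return it. Otherwise the hypothesis of Lemma 3.3 holds, and the same test lists the prefixes needed there. If no plan is returned, the moves form a refutation. ∎

## 5 Limits of the Approach

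We show that neither clause reuse nor monadic dependence can be dropped.

Both proofs start from the linear width lower bound of Ben-Sasson and Wigderson (2001), in the form given by Atserias and Dalmau (2008). For every large $m$ there are an unsatisfiable 3-CNF formula $K$, with variables $z_1,\dots,z_m$ and $O(m)$ clauses, an integer $w=\Omega(m)$, and a non-empty family $\mathcal H$ of partial assignments such that:

- no member of $\mathcal H$ falsifies a clause of $K$;
- $\mathcal H$ is closed under restriction;
- every member assigning fewer than $w$ variables extends, within $\mathcal H$, to any further variable.

### 5.1 Search without Learning

The following is a routine adversary argument.

**Proposition 5.1.** *For all large $m$ and all $n\ge2$, there is an unsatisfiable workflow with $k=2m$ steps, $n$ users and UI constraints whose direct formulation needs tree-like resolution refutations of length at least $(n-1)^w$.*

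*Proof.* Take steps $s_i,t_i$ for $i\le m$, with all users authorised. Impose the clauses of $K$, reading $z_i$ as $\pi(s_i)=\pi(t_i)$. A tree-like refutation is a decision tree that finds a falsified clause.

Choose $j_1,\dots,j_m\in\{1,\dots,n-1\}$ independently and uniformly. Answer "false" to questions about the pair $s_i,t_i$ until they mention their $j_i$-th distinct user $u$. At that moment *fix* the pair, as follows. Assign $u$ to the step asked about, and extend the current member of $\mathcal H$ to $z_i$. Assign to the other step either $u$ or a user not yet mentioned for this pair, as $z_i$ requires. Answer truthfully about fixed pairs, and stop when $w$ pairs are fixed.

These answers falsify no clause of $F(W)$, so the walk reaches its stopping point. The node reached determines the $w$ fixed pairs and their numbers $j_i$, because a pair is fixed at its first answer "true". Hence the walk stops at any given node with probability at most $(n-1)^{-w}$. ∎

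### 5.2 Spread Rectangles

The next lower bound follows the lifting scheme of Garg et al. (2018), with the inner product gadget as used by Göös et al. (2016). It also uses a partition into uniform parts, in the spirit of Alon et al. (2007).

Fix $m$ and let $b$ be large. Put $Q=\mathbb F_2^b$ and $q=2^b$. For $\alpha,\beta\in Q^m$, let $z(\alpha,\beta)$ be the assignment $z_i=\langle\alpha_i,\beta_i\rangle$.

A *profile* assigns to each $I\subseteq[m]$ an integer $p(I)$ with $0\le p(I)\le(m-|I|)b$. Let $\Pi$ be the number of profiles, and put $\Lambda=2^{m+1}\Pi$. Both numbers are polynomial in $b$.

For a non-empty $X\subseteq Q^m$, let $\mu_J(X)$ be the largest fraction of $X$ that agrees on the coordinates in $J$. A rectangle $X\times Y$ is *$(I,\lambda)$-spread* if $X$ and $Y$ are each constant on $I$, and

$$\mu_J(X)\,\mu_J(Y)\le\lambda\,q^{-3|J|/2}\quad\text{for all non-empty }J\subseteq[m]\setminus I.$$

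**Lemma 5.2.** *For large $b$, on an $(I,\Lambda^4)$-spread rectangle the assignment $z$ takes every possible combination of values outside $I$.*

*Proof.* The Hadamard matrix on $Q^J$ has norm $q^{|J|/2}$. So for non-empty $J$ disjoint from $I$, the parity $\bigoplus_{i\in J}z_i$ has bias at most

$$\big(q^{|J|}\mu_J(X)\mu_J(Y)\big)^{1/2}\le\Lambda^2q^{-1/4}<2^{-m}.$$

By Fourier inversion, every combination has positive probability. ∎

**Lemma 5.3.** *Let $X\subseteq Q^m$ be linearly ordered. Each $\alpha\in X$ can be given a profile $p_\alpha$ so that the following hold.*

*(a) For every real $t$, at most $(mb+1)2^{t+1}$ points have $p_\alpha(\emptyset)\le t$.*

*(b) For all $\alpha$ and $I$, there is a set $X(\alpha,I)\subseteq X$ of at least $2^{p_\alpha(I)}/\Lambda$ points, none later than $\alpha$ and all agreeing with $\alpha$ on $I$. For every $J$, at most $2^{p_\alpha(J)}$ of these points share the same values on $J$.*

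*Proof.* The *$I$-rank* of $\alpha$ in a set is the number of points of the set that are no later than $\alpha$ and agree with it on $I$. Let $X_p$ consist of the points whose $I$-rank in $X$ lies in $[2^{p(I)},2^{p(I)+1})$ for every $I$. Points agreeing on $J$ have different $J$-ranks, so at most $2^{p(J)}$ points of $X_p$ share the same values on $J$.

Accept $\alpha\in X_p$, and set $p_\alpha=p$, if for every $I$ its $I$-rank in $X_p$ is at least $2^{p(I)}/\Lambda$. Then (b) holds for accepted points, with $X(\alpha,I)$ the set counted by this rank.

Fix $p$ and $I$, and let $E$ be a maximal subset of $X$ agreeing on $I$. If $E$ meets $X_p$, then $|E|\ge2^{p(I)}$. So at most $|E|/\Lambda$ points of $E$ are rejected on account of $(p,I)$. In total, at most $2^m\Pi|X|/\Lambda=|X|/2$ points are rejected.

Repeat the procedure on the rejected points. There are at most $mb+1$ rounds. In each round, fewer than $2^{t+1}$ points receive a profile with $p(\emptyset)\le t$. This gives (a). ∎

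### 5.3 Classes That Are Not Monadically Dependent

**Theorem 5.4.** *Suppose that $\mathcal C$ is not monadically dependent. Then there are a formula $\varphi$ and a constant $\eta>0$ with the following property. For every large $k$ and infinitely many $n$, some unsatisfiable $(\mathcal C,\{\varphi\})$-workflow $W$ with binary constraints has no semantic cutting planes refutation of $F(W)$ shorter than $n^{\eta k}$.*

*Proof.* Choose $m=\Omega(k)$ so that $K$ has at most $k/2$ clauses. For large $k$ we have $w\ge16$.

For each clause $\gamma$, with variables indexed by $I_\gamma$, create steps $s_\gamma$ and $t_\gamma$. Each has its own copy of $Q^{I_\gamma}$ as its authorised users. Require any two $s$-steps to agree on their shared coordinates, and likewise any two $t$-steps. Require the inner products of the users of $s_\gamma$ and $t_\gamma$ to satisfy $\gamma$. Pad to $k$ steps with unconstrained steps, each having one new user.

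This workflow is unsatisfiable, and $n\le kq^3$. The permitted pairs of all its constraints form one graph on $V$. Since $\mathcal C$ transduces all graphs by some formula $\varphi$, we have a $(\mathcal C,\{\varphi\})$-workflow.

Suppose that a refutation has length $L\le q^{w/8-1}$. We derive a contradiction for large $b$. This proves the theorem, since $q^{w/8-1}\ge n^{w/64}$ when $q\ge k$.

*The sets refuted by lines.* A pair $(\alpha,\beta)\in Q^m\times Q^m$ defines a plan: use $\alpha$ on the $s$-steps and $\beta$ on the $t$-steps. Let $\Omega_j$ be the set of pairs whose plan falsifies line $j$. The left-hand side of a line is a function of $\alpha$ plus a function of $\beta$. So line $j$ gives a linear order on each factor such that $\Omega_j$ is closed under moving either point earlier.

Put $X_1=Y_1=Q^m$. For each $j$, apply Lemma 5.3 to $X_j$ with the order of line $j$. Let $X_{j+1}$ consist of the points with $p_\alpha(\emptyset)\ge(m-w/8)b$. Define $Y_{j+1}$ in the same way. By Lemma 5.3(a), each factor loses at most $2L(mb+1)q^{m-w/8}\le q^m/2$ points in total.

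Call line $j$ *alive* if $\Omega_j\cap(X_j\times Y_j)$ contains an $(I,\Lambda^2)$-spread rectangle, with $|I|\le w/2$, on which the restriction of $z$ to $I$ belongs to $\mathcal H$. The last line is alive, as witnessed by $X_L\times Y_L$ and $I=\emptyset$. Let $j$ be the first line that is alive, with witness $X\times Y$ and $I$.

*Line $j$ is not an input clause.* For an input clause, either $\Omega_j$ is empty, or $z$ falsifies one fixed clause $\gamma$ of $K$ throughout $\Omega_j$. Since $|I|+3\le w$, we can extend $z|_I$ within $\mathcal H$ to $I_\gamma$. Lemma 5.2 then gives a pair in $X\times Y$ satisfying $\gamma$. So neither case is possible.

*Line $j$ is not derived.* Otherwise, the set $\Omega_i$ of some premise $i<j$ contains at least half of $X\times Y$. In the orders of line $i$, it then contains the product of the first $\lceil|X|/4\rceil$ points of $X$ and the first $\lceil|Y|/4\rceil$ points of $Y$. Indeed, if it missed the last pair of this product, it would miss more than $9/16$ of $X\times Y$.

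Within each of these two quarters, keep the points with the most common profile for line $i$. Call these profiles $p$ and $p'$. Each side retains at least a fraction $1/(4\Pi)\ge1/\Lambda$ of its points. We obtain an $(I,\Lambda^4)$-spread rectangle $X'\times Y'\subseteq\Omega_i$. Its points survive line $i$, so $p(\emptyset),p'(\emptyset)\ge(m-w/8)b$.

Choose $I'\subseteq[m]$ maximising $p(I')+p'(I')+\tfrac32b|I'|$. Comparison with $\emptyset$ gives

$$2(m-w/8)b\le2(m-|I'|)b+\tfrac32b|I'|,$$

so $|I'|\le w/2$. Extend $z|_I$ within $\mathcal H$ to $I\cup I'$. By Lemma 5.2, some $(\alpha,\beta)\in X'\times Y'$ realises this extension.

Consider the rectangle $X_i(\alpha,I')\times Y_i(\beta,I')$ from Lemma 5.3(b). Its points are no later than $\alpha$ and $\beta$, so it lies in $\Omega_i\cap(X_i\times Y_i)$. On it, $z|_{I'}$ belongs to $\mathcal H$. For non-empty $J$ disjoint from $I'$, the product of the values $\mu_J$ of its two sides is at most

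$$\Lambda^2\,2^{\,p(I'\cup J)-p(I')+p'(I'\cup J)-p'(I')}\le\Lambda^2q^{-3|J|/2},$$

by the choice of $I'$. Thus line $i$ is alive, which contradicts the choice of $j$. ∎

The hard instances have $N=O(k^2n^2)$. Together with Theorem 4.4, this gives the dichotomy.

**Corollary 5.5.** *For a class $\mathcal C$ of organisations, the following are equivalent.*

1. *$\mathcal C$ is monadically dependent.*
2. *For every finite set $\Phi$ of formulas, the direct formulations of unsatisfiable $(\mathcal C,\Phi)$-workflows have resolution refutations of length $c(k)N^{O(1)}$, for some function $c$.*
3. *The same holds for semantic cutting planes.*

## 6 Conclusion

For constraints built from definable binary relations, we have found the exact range of organisations on which the direct formulation of the WSP has refutations of FPT length. Within this range, pattern variables and cutting planes are unnecessary for FPT length, whereas clause reuse is necessary already for UI constraints. In particular, if a clause-learning solver fails to scale in FPT fashion on the direct formulation of UI instances, the cause lies in its search strategy, because short resolution proofs exist.

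### 6.1 Future Directions

Our results do not show that the branching heuristics of existing solvers find these refutations. The proofs learn only positive clauses and repeatedly reconsider the same step. It would be useful to test heuristics that encourage this behaviour.

The function $c$ in Theorem 4.4 inherits the constants of Theorems 2.2 and 2.3, and we give no explicit bound on it beyond the UI case.

The hard relation in Theorem 5.4 may use quantifiers and roles. We leave open whether a quantifier-free relation always suffices for classes closed under taking substructures. We also leave open whether Theorem 4.4 extends to definable relations of higher arity that are not Boolean combinations of binary ones.

## References

Adler, H., & Adler, I. (2014). Interpreting nowhere dense graph classes as a classical notion of model theory. *European J. Combin.*, 36.

Alon, N., Newman, I., Shen, A., Tardos, G., & Vereshchagin, N. (2007). Partitioning multi-dimensional sets in a small number of "uniform" parts. *European J. Combin.*, 28.

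Atserias, A. (2026). Hard clique formulas for resolution. arXiv:2601.12503.

Atserias, A., Bonacina, I., de Rezende, S. F., Lauria, M., Nordström, J., & Razborov, A. (2021). Clique is hard on average for regular resolution. *J. ACM*, 68.

Atserias, A., & Dalmau, V. (2008). A combinatorial characterization of resolution width. *J. Comput. Syst. Sci.*, 74.

Atserias, A., & Ochremiak, J. (2019). Proof complexity meets algebra. *ACM Trans. Comput. Logic*, 20.

Baldwin, J. T., & Shelah, S. (1985). Second-order quantifiers and the complexity of theories. *Notre Dame J. Formal Logic*, 26.

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow – resolution made simple. *J. ACM*, 48.

Beyersdorff, O., Galesi, N., & Lauria, M. (2013). Parameterized complexity of DPLL search procedures. *ACM Trans. Comput. Logic*, 14.

Buss, S. R., & Krajíček, J. (1994). An application of Boolean complexity to separation problems in bounded arithmetic. *Proc. London Math. Soc.*, 69.

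Cohen, D., Crampton, J., Gagarin, A., Gutin, G., & Jones, M. (2014). Iterative plan construction for the workflow satisfiability problem. *JAIR*, 51.

Crampton, J., Crowston, R., Gutin, G., Jones, M., & Ramanujan, M. S. (2013). Fixed-parameter tractability of workflow satisfiability in the presence of seniority constraints. *FAW-AAIM*. arXiv:1210.3978.

Crampton, J., Gagarin, A., Gutin, G., Jones, M., & Wahlström, M. (2016). On the workflow satisfiability problem with class-independent constraints for hierarchical organizations. *ACM Trans. Priv. Secur.*, 19. arXiv:1504.03561.

Dreier, J., Mählmann, N., McCarty, R., Pilipczuk, M., & Toruńczyk, S. (2026a). Neighborhood complexity and radius-1 merge-width in monadically dependent graph classes. arXiv:2607.10941.

Dreier, J., Mählmann, N., Pilipczuk, M., & Toruńczyk, S. (2026b). Monadically dependent graph classes have almost bounded merge-width. arXiv:2611.06804.

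Dreier, J., Mählmann, N., & Toruńczyk, S. (2026c). First-order model checking on monadically dependent graph classes. arXiv:2611.08143.

Dvořák, Z. (2013). Constant-factor approximation of the domination number in sparse graphs. *European J. Combin.*, 34.

Garg, A., Göös, M., Kamath, P., & Sokolov, D. (2018). Monotone circuit lower bounds from resolution. *STOC*.

Göös, M., Lovett, S., Meka, R., Watson, T., & Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45.

Karapetyan, D., & Gutin, G. (2021). Solving the workflow satisfiability problem using general purpose solvers. arXiv:2105.03273.

Karapetyan, D., Parkes, A. J., Gutin, G., & Gagarin, A. (2019). Pattern-based approach to the workflow satisfiability problem with user-independent constraints. *JAIR*, 66. arXiv:1604.05636.

Katsirelos, G., & Bacchus, F. (2005). Generalized nogoods in CSPs. *AAAI*.

Nešetřil, J., & Ossona de Mendez, P. (2011). On nowhere dense graphs. *European J. Combin.*, 32.

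Pipatsrisawat, K., & Darwiche, A. (2011). On the power of clause-learning SAT solvers as resolution engines. *Artificial Intelligence*, 175.

Wang, Q., & Li, N. (2010). Satisfiability and resiliency in workflow authorization systems. *ACM Trans. Inf. Syst. Secur.*, 13.

Welzl, E. (1988). Partition trees for triangle counting and other range searching problems. *SoCG*.

Zhu, X. (2009). Colouring graphs with bounded generalized colouring number. *Discrete Math.*, 309.
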